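# OPTIMAL AND SEQUENTIAL DISTANCE-2 COLORING OF RANDOM SPARSE HESSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the gradient evaluations that non-overlapping direct methods need when the sparsity pattern of a Hessian is the random graph $G(n,d/n)$. Let $\Delta$ be its maximum degree, and let $K=d^2/(2\ln(d+2))$. For fixed $\delta>0$ and $1/\ln n\le d\le n^{1/2-\delta}$, we prove two formulas, each holding with probability tending to one. An optimal distance-2 coloring uses $(1+o(1))\max\{\Delta,K/2\}$ colors. The sequential algorithm of Curtis, Powell and Reid, run in the natural vertex order, uses $(1+o(1))(\Delta+K)$ colors.

The factor 2 that Grimmett and McDiarmid found for ordinary coloring therefore does not carry over to Hessians: the ratio tends to 3 when $d\sim2\sqrt{\ln n}$. An appendix treats the remaining densities, showing that for every edge probability the ratio is at most $3+o(1)$ with probability tending to one.

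## 1. Introduction

A sparse Hessian can be estimated several columns at a time. If no two columns of a group have an unknown in the same row, then one difference of gradients gives all their entries. A partition of the columns into such groups is a **non-overlapping direct cover**.

Suppose that the diagonal entries are unknown, and let $G$ be the graph whose edges are the off-diagonal unknowns. McCormick (1981) showed that these covers are the **distance-2 colorings** of $G$, in which vertices at distance one or two have different colors. He proved that finding the least number of colors, $\chi_2(G)$, is NP-hard.

The standard heuristic is that of Curtis, Powell and Reid (1974), called the **distance-2 sequential algorithm** (D2SA) in this setting. It visits the vertices $1,\dots,n$ in order and gives each the least permissible color. Let $c^S(G)$ be the number of colors it uses.

For ordinary coloring of the random graph $G(n,p)$ with fixed $p$, Grimmett and McDiarmid (1975) proved that the sequential algorithm is within a factor $2+o(1)$ of optimal. McCormick asked for a counterpart with $p=O(1/n)$, and more generally for a probabilistic explanation of the heuristic's good performance. For ordinary coloring there is no such counterpart: at $p=c/n$ the sequential algorithm uses unboundedly many colors (Pittel and Weishaar (1997)), while the chromatic number stays bounded. We answer the question for distance-2 coloring, the problem that Hessians actually pose.

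Write $G=G(n,p)$, $d=np$ and $K=d^2/(2\ln(d+2))$, and let $\Delta$ be the maximum degree of $G$. The abbreviation w.h.p. means "with probability tending to one". Suppose that, for a fixed $\delta>0$,
$$1/\ln n\le d\le n^{1/2-\delta}.\tag{1}$$
We prove that w.h.p.
$$\chi_2(G)=(1+o(1))\max\{\Delta,\,K/2\},\qquad c^S(G)=(1+o(1))(\Delta+K).\tag{2}$$

The heuristic loses in two separate ways. Its typical color class has half the attainable size. It also meets some large neighborhood near the end of its run, and must spend new colors on nearly all of it. The two losses together give a ratio of 3 at $d\sim2\sqrt{\ln n}$, and we show that no density is worse. For constant $d$ the ratio tends to 1.

Earlier work on $\chi_2$ includes the following. Atkinson and Frieze (2004) found the size of the largest possible color class for large constant $d$, which gives the lower bound $K/2$ asymptotically. For constant $d$, Garapaty, Lokshtanov, Maji and Pothen (2023) found the order of $\chi_2$, and Frieze and Raut (2023) proved that $\chi_2\sim\Delta$. That case of the first formula is theirs. Frieze, Kang, Raut, Sweering and Verbeek (2026) give further results for squares and higher powers. We know of no earlier asymptotic formula for $\chi_2$ when $K$ is comparable with $\Delta$ or larger, and of none for $c^S$. The first formula in (2) is the distance-2 analogue of the theorems of Bollobás (1988) and Łuczak (1991).

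Section 2 collects properties of random patterns. Section 3 treats optimal colorings, Section 4 treats D2SA, and Section 5 lists open questions. Appendix 1 deals with densities outside (1).

## 2. The Structure of a Random Pattern

Assume (1) unless another range is stated. Put
$$\ell=\ln n,\qquad b=\ln\ell,\qquad\lambda=\ln(d+2),\qquad s=n/K,$$
so that $pds=2\lambda$. Throughout, $\varepsilon\in(0,1/10)$ is fixed and $n$ is large. By passing to subsequences, we may assume that $d$ is bounded or tends to infinity, and that it stays on one side of each threshold used below. Implied constants do not depend on $n$.

Two vertices are **near** if their distance is at most 2. The graph $G^2$ joins distinct near vertices, and a **packing** is an independent set of $G^2$. Let $V$ be the vertex set and $N(w)$ the neighborhood of $w$, and put $e(U,W)=\sum_{w\in W}|N(w)\cap U|$.

A binomial variable $X$ with mean at most $\mu$ satisfies
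$$\Pr(X\ge x)\le(e\mu/x)^x,\quad\text{which is at most }e^{-x}\text{ if }x\ge e^2\mu.\tag{3}$$
By Chernoff's bound, it differs from its mean by a fixed fraction with probability $e^{-\Omega(\mathbb EX)}$. By Cayley's formula, the expected number of $t$-vertex trees in $G$ is at most
$$ne^td^{t-1}.\tag{4}$$

We also use two published inequalities.

**Harris–Janson** (see Janson, Łuczak and Ruciński (2000), Chapter 2). Let each event $E_i$ assert that a specified set of edges is present. Then
$$\prod_i(1-\Pr E_i)\le\Pr(\text{no }E_i\text{ occurs})\le\exp\Big(-\sum_i\Pr E_i+\sum_{\{i,j\}}\Pr(E_i\cap E_j)\Big),$$
where the last sum is over pairs of distinct events whose edge sets meet.

**Finner** (1992). Let $f_i\ge0$ be functions of independent variables, each variable being an argument of at most two of them. Then $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^2)^{1/2}$.

We distinguish two ranges:
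$$\begin{array}{lll}\textbf{low, } d\le\ell^{0.6}:&\Delta_0=\ell/\ln(\ell/d),&h=\ell/b^6;\\[2pt]\textbf{high, } d>\ell^{0.6}:&\Delta_0=0,&h=8(d+\ell).\end{array}$$
Let $\Lambda=\Delta_0+K$. In the low range $\Delta_0=\Theta(\ell/b)$, and in the high range $h=O(d^{5/3})$. Hence in both ranges
$$\Lambda=\Omega(\ell/b),\qquad d\le h=O(\Lambda/b^5),\qquad\lambda h=o(\Lambda).\tag{5}$$
A vertex is **heavy** if its degree exceeds $h$, and **special** if it is heavy or has a heavy neighbor. Let $B$ be the set of vertices within distance 3 of a heavy vertex. No vertex outside $B$ is near a special vertex.

**Proposition 1.** There is an absolute constant $C_0$ such that, for any $p$, w.h.p. every set $U$ of $u\ge1$ vertices satisfies

(a) $e(U,W)\le C_0(pu|W|+\lambda u)$ whenever $|W|\le u$;

(b) $e(U,V)\le C_0u\,(d+\ln(en/u))$.

**Proof.** The quantity $e(U,W)$ is at most twice a binomial variable with mean at most $pu|W|$. For (a), apply (3) with $x=e^2pu|W|+20\lambda u$. If $u\ge n/(d+2)^2$, then $e^{-x}\le(u/en)^{4u}$. Otherwise $epu|W|/x\le(u/en)^{1/2}$ and $x\ge8u$, which gives the same bound. There are at most $(en/u)^{2u}$ pairs $U,W$, and $\sum_{u=1}^n(u/en)^u=o(1)$.

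For (b), argue in the same way with $x=e^2du+2u\ln(en/u)$. $\square$

**Proposition 2.** In the high range, w.h.p. no vertex is heavy. In the low range, the following hold w.h.p.

(a) $\Delta\le(1+\varepsilon)\Delta_0$, and no vertex is near more than $(1+2\varepsilon)\Delta_0$ special vertices.

(b) $|B|\le n\ell^{-11}$.

(c) For given disjoint sets $Q_1,Q_2$ of size $\lceil\varepsilon n\rceil$, some vertex of $Q_2$ has exactly $\lceil(1-\varepsilon)\Delta_0\rceil$ neighbors in $Q_1$.

Consequently, w.h.p. $\Delta=\Delta_0+o(\Lambda)$ in both ranges.

**Proof.** By (3), a vertex is heavy with probability at most $e^{-h}$. This settles the high range.

In the low range, suppose that the heavy vertices within distance 3 of some vertex have degree sum at least $(1+\varepsilon)\Delta_0$. Then $O(b^5)$ of them already do, and these lie in a tree on $t=O(b^5)$ vertices. At least $x=(1+\varepsilon)\Delta_0-t^2$ edges leave the vertex set of this tree. Since $\ln(x/(etd))=(1-o(1))\ln(\ell/d)$, the bounds (3) and (4) show that this happens with probability at most
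$$\sum_t ne^td^{t-1}(etd/x)^x\le n^{-\varepsilon+o(1)}.$$
Both parts of (a) follow, because every special vertex near $v$ is equal or adjacent to a heavy vertex within distance 3 of $v$.

For (b), w.h.p. there are at most $ne^{-h/2}$ heavy vertices, and $\Delta\le\ell$.

For (c), put $m=\lceil(1-\varepsilon)\Delta_0\rceil$. The vertices of $Q_2$ succeed independently, each with probability at least $(\varepsilon d/m)^m(1-p)^n\ge n^{-1+\varepsilon-o(1)}$. $\square$

**Proposition 3.** There is an absolute constant $C_1$ such that w.h.p. every set $U$ of non-special vertices spans at most $C_1(d^2|U|/n+\lambda h)|U|$ edges of $G^2$.

**Proof.** Write $|U|=u=\theta n$ and $j=2C_0(\theta d+\lambda)$. Let $W$ consist of the vertices with more than $j$ neighbors in $U$. A subset of $W$ of size $u$ would violate Proposition 1(a), so $|W|<u$. That proposition then gives
$$e(U,W)\le C_0\theta d|W|+C_0\lambda u\le\tfrac12e(U,W)+C_0\lambda u.$$
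All vertices in $U$, and all their neighbors, have degree at most $h$. So $U$ spans at most $hu+h\,e(U,W)+j\,e(U,V)$ edges of $G^2$.

The first two terms are $O(\lambda hu)$. By Proposition 1(b) and the bound $e(U,V)\le hu$, the third is at most
$$2C_0^2\theta du\,(d+\ln(e/\theta))+2C_0\lambda hu.$$
The result follows because $\theta\ln(e/\theta)\le1$ and $d\le h$. $\square$

**Proposition 4.** If $d\to\infty$ and $d\le\sqrt{n\ell}$, then w.h.p. every packing has at most $(2+\varepsilon)s+1$ vertices.

**Proof.** This is the usual first moment bound. Let $a$ be the least integer above $(2+\varepsilon)s+1$, and note that $ap\to0$. If an $a$-set is a packing, then no outside vertex has two neighbors in it. This has probability at most
$$\exp\Big(-(1-o(1))\,n\tbinom a2p^2\Big)\le e^{-(2+\varepsilon-o(1))\lambda a}.$$
There are at most $(eK)^a\le e^{(2+o(1))\lambda a}$ such sets. $\square$

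## 3. Optimal Non-Overlapping Direct Covers

The edges of $G^2$ are strongly dependent, since every neighborhood in $G$ is a clique of $G^2$. We show that this dependence changes the first two moments of the number of balanced colorings only by factors $e^{o(n)}$. A concentration argument then absorbs these factors.

The second moment of balanced colorings was analyzed for ordinary coloring by Achlioptas and Naor (2005). The use of concentration to strengthen a weak second moment bound is due to Frieze (1990).

**Proposition 5.** Suppose $d\ge\ell^{0.4}$, and let $k=\lceil(1+\varepsilon)K/2\rceil$. Then w.h.p. some $k$ packings cover all but $n/\lambda^2$ vertices.

**Proof.** Let $a=\lceil n/k\rceil$ and $q=p+(n-2)p^2$. Then $ap=O(\lambda/d)$, $k\le n^{1-2\delta}$, and
$$qa/2=(1+o(1))\,\frac{2\lambda}{1+\varepsilon}\le(1-\varepsilon/2)\ln k.\tag{6}$$

*Step 1: forbidding a set of pairs.* Let $F$ be a set of vertex pairs, with each vertex in at most $2a$ of them. Let $\pi(F)$ be the probability that no pair in $F$ is near. Apply the Harris–Janson inequalities to the edges and two-edge paths that join pairs in $F$. Their probabilities sum to $q|F|$.

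Any edge lies in at most $4a$ of these paths. The sum over intersecting pairs is therefore $O(n^2a^2p^3+na^2p^2)=O(n\lambda^2/d)$. Thus
$$\pi(F)=\exp\big(-q|F|+O(n\lambda^2/d)\big).\tag{7}$$

*Step 2: the second moment.* Fix $k$ class sizes that sum to $n$ and differ by at most one. Let $Z$ count the distance-2 colorings with these sizes. For maps $\sigma,\tau:V\to\{1,\dots,k\}$, let $I(\sigma,\tau)$ count the pairs that are monochromatic in both. By (7),
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{O(n\lambda^2/d)}\,\mathbb E_\sigma e^{qI(\sigma,\tau)},$$
where both maps have the prescribed class sizes, $\tau$ is fixed, and $\sigma$ is uniform.

The prescribed size vector is a most likely one when vertices are colored independently and uniformly. We may therefore take the colors of $\sigma$ to be independent, at the cost of a factor $(n+1)^k$. The expectation then factors over the classes of $\tau$.

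Fix one class $A$ of $\tau$, and put $r=\lceil\lambda^{10}\rceil$. Let $X$ count the vertices of $A$ that carry one of the $r$ colors most frequent on $A$ under $\sigma$. Every other color occurs at most $a/r$ times on $A$. So $A$ contributes at most $aX/2+a^2/(2r)$ to $I$. Summing over the possible sets of $r$ colors and using (6), we get
$$\mathbb Ee^{qaX/2}\le k^r\big(1+(r/k)k^{1-\varepsilon/2}\big)^a\le k^r\exp(ark^{-\varepsilon/2}).$$
Hence
$$\ln\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=O\Big(\frac{n\lambda^2}d+kr\ell+nrk^{-\varepsilon/2}+\frac{n\lambda}r\Big)=O(n/\lambda^9).$$
By the Cauchy–Schwarz inequality,
$$\Pr(Z>0)\ge e^{-O(n/\lambda^9)}.\tag{8}$$

*Step 3: concentration.* Let $Y(G)$ be the least number of vertices left uncovered by $k$ disjoint packings, each of size at most $a$. Changing the edges at one vertex can change $Y$ greatly, but we show that a random change rarely does.

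Let $G_v$ be $G$ with the edges at $v$ removed. Choose optimal packings $A_1,\dots,A_k$ for $G_v$ by a fixed rule. They become packings of $G$ once we delete $v$, and all but one neighbor of $v$ from each. Therefore
$$0\le X_v:=Y(G)-Y(G_v)\le1+\sum_c\big(|N(v)\cap A_c|-1\big)_+.$$
Given $G_v$, the summands are independent, and
$$\mathbb E(e^{X_v}\mid G_v)\le e\,\big(1+O(a^2p^2)\big)^k=e^{O(\lambda)}.$$
By Jensen's inequality, $\mathbb E(e^{X_v/\kappa}\mid G_v)\le2$ for some $\kappa=\Theta(\lambda)$.

Let $\mathcal F_v$ record the edges among $1,\dots,v$. Since $Y(G_v)$ does not depend on the edges at $v$, the martingale differences of $Y$ are
$$\xi_v=\mathbb E(X_v\mid\mathcal F_v)-\mathbb E(X_v\mid\mathcal F_{v-1}).$$
The graph $G_v$ determines $\mathcal F_{v-1}$, so Jensen's inequality gives $\mathbb E(e^{|\xi_v|/\kappa}\mid\mathcal F_{v-1})\le4$. For $|x|\le1$ we have $e^{xz}\le1+xz+x^2e^{|z|}$, and hence $\mathbb E(e^{x\xi_v/\kappa}\mid\mathcal F_{v-1})\le e^{4x^2}$.

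Take $y=n/(2\lambda^2)$ and $x=\pm y/(8\kappa n)$. Then
$$\Pr(|Y-\mathbb EY|\ge y)\le2e^{-y^2/(16\kappa^2n)}=e^{-\Omega(n/\lambda^6)}.$$
By (8), this is less than $\Pr(Y=0)$. So $\mathbb EY\le y$, and w.h.p. $Y\le2y$. $\square$

**Theorem 1.** Under (1), w.h.p. $\chi_2(G)=(1+o(1))\max\{\Delta,K/2\}$.

**Proof.** Always $\chi_2\ge\Delta$. If $d\to\infty$, Proposition 4 gives $\chi_2\ge(1-o(1))K/2$. If $d$ is bounded, then $K=o(\Delta)$. This proves the lower bound.

For the upper bound, color the special vertices first. By Proposition 2, this takes at most $(1+2\varepsilon)\Delta_0+1$ colors. If $d\ge\ell^{0.4}$, also give the colors $1,\dots,k$ to the packings of Proposition 5, after deleting $B$ from them. The two partial colorings may share colors, because no vertex outside $B$ is near a special vertex.

The uncolored vertices are non-special. Let there be $\theta n$ of them. If $d\ge\ell^{0.4}$ then $\theta\le2/\lambda^2$, and otherwise $d^2\le\ell^{0.8}$. In either case $\theta d^2=o(\Lambda)$. By Proposition 3 and (5), every subgraph of $G^2$ on these vertices has a vertex of degree $o(\Lambda)$, uniformly. So $o(\Lambda)$ new colors complete the coloring. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

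## 4. The Sequential Algorithm

For ordinary coloring, one analyzes the sequential algorithm by revealing the edges at a vertex when its turn comes. That fails here. An uncolored vertex already forces its neighbors to have different colors, so its edges influence the earlier part of the run.

We first prove two propositions that hold for all vertex orders at once, in the spirit of McDiarmid (1979). We then control the backward influence for the natural order.

**Proposition 6.** Suppose $\ell^{0.4}\le d\le\sqrt{n\ell}$, and let $t=\lceil d^{2-\varepsilon}\rceil$. W.h.p., for all disjoint sets $A_1,\dots,A_t$ of size at most $(1-\varepsilon)s$, at most $nd^{-\varepsilon/2}$ vertices are near a member of every $A_c$.

**Proof.** Put $a=\lfloor(1-\varepsilon)s\rfloor$; the case $a=0$ is trivial. Since $ta=O(n\lambda d^{-\varepsilon})=o(n)$, we may enlarge the sets to have size exactly $a$. Let $A$ be their union. Let $R_c$ be the set of neighbors of $A_c$ outside $A$.

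There are $e^{O(\lambda a)}$ sets of size $a$ or $2a$. The number of edges leaving an $a$-set is binomial with mean at most $da$. The number of outside vertices with at least two neighbors in a $2a$-set is binomial with mean at most $4\lambda a$. By Chernoff's bound and (3), there is a constant $C$ such that w.h.p. every family satisfies
$$|R_c|\le(1+\varepsilon/8)da,\qquad|R_c\cap R_{c'}|\le C\lambda a\quad(c\ne c').\tag{9}$$

Next we discard the vertices that are reached from many of the sets through $A$ itself. Let $S_c$ consist of $A_c$ and its neighbors in $A$. Proposition 1 gives
$$\sum_c|S_c|=O\big(|A|(p|A|+\lambda)\big),\qquad e(S_c,V)=O(d|S_c|).$$
So there are $O(n\lambda^2d^{2-2\varepsilon})$ pairs $(v,c)$ with $v$ adjacent to $S_c$. Call $v\notin A$ **ordinary** if it is adjacent to at most $t/2$ of the sets $S_c$. All but $O(n\lambda^2d^{-\varepsilon})$ vertices are ordinary.

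Now fix a family, reveal the edges meeting $A$, and suppose that (9) holds. For an ordinary vertex $v$, let $X$ count the indices $c$ for which $v$ is adjacent to neither $S_c$ nor $R_c$. If $v$ is near a member of every $A_c$, then $X=0$. By (9),
$$\mathbb EX\ge\tfrac t2(1-p)^{(1+\varepsilon/8)da}\ge d^{3\varepsilon/4-o(1)}.$$
Chebyshev's inequality gives
$$\Pr(X=0)\le\frac1{\mathbb EX}+(1-p)^{-C\lambda a}-1\le d^{-2\varepsilon/3}.$$

Let $Y$ count the ordinary vertices with $X=0$. Each unrevealed edge affects at most two of these events. Finner's inequality gives $\mathbb Ee^Y\le\exp(4nd^{-2\varepsilon/3})$, so
$$\Pr\big(Y\ge\tfrac12nd^{-\varepsilon/2}\big)\le\exp\big(-\tfrac13nd^{-\varepsilon/2}\big).$$
There are only $\exp(O(n\lambda^2d^{-\varepsilon}))$ families, and a union bound completes the proof. $\square$

From now on, let $K'=\lceil K+2\varepsilon\Lambda\rceil$.

**Proposition 7.** W.h.p. the following holds for every vertex order. If $d\ge\ell^2$, no vertex receives a color above $K'$. If $d<\ell^2$, at most $n\ell^{-10}$ vertices do.

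**Proof.** Let $U_j$ be the set of vertices with color above $j$. If $d\ge\ell^{0.4}$, put $j_0=\lceil K/(1-\varepsilon)\rceil+t$ and $\theta_0=d^{-\varepsilon/2}$. At least $t$ of the first $j_0$ classes have size at most $(1-\varepsilon)s$, so Proposition 6 gives $|U_{j_0}|\le\theta_0n$. If $d<\ell^{0.4}$, put $j_0=0$ and $\theta_0=1$. In both cases $\theta_0d^2=o(\Lambda)$.

Suppose that $|U_j|\le\theta n$. Each vertex of $U_{j+i}\setminus B$ is near at least $i$ other vertices of $U_j$, all of them non-special. For $i=\lceil8C_1(\theta d^2+\lambda h)\rceil$, Proposition 3 therefore gives
$$|U_{j+i}|\le\theta n/4+|B|.$$
Thus we can halve $\theta$ as long as $\theta n\ge4|B|$, and $r$ halvings cost $O(\theta_0d^2+r\lambda h)$ colors.

If $d\ge\ell^2$, then $B$ is empty. After $O(\ell)$ halvings no vertex remains, and $\ell\lambda h=O(\lambda d^{3/2})=o(K)$. If $d<\ell^2$, then $O(b)$ halvings bring $\theta$ below $\ell^{-10}$, and $b\lambda h=o(\Lambda)$ by (5). $\square$

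When $d<\ell^2$, we must still show that the remaining vertices do not cluster. The edges at a small set $T$ may change colors throughout the graph. However, all these changes are determined by the new colors of a few neighbors of $T$, and we can afford to sum over those.

**Proposition 8.** Suppose $d<\ell^2$, and let $m=\lceil\varepsilon\Lambda\rceil$. W.h.p., in the natural order, no vertex is near $m$ non-special vertices that all have colors above $K'+2m$.

**Proof.** Here $m$ and $K'$ are $\ell^{O(1)}$, while $\lambda=O(b)$ and $\ell=O(mb)$. Let $\mathcal E$ be the event that the conclusions of Propositions 1 and 7 hold, that $\Delta\le16\ell^2$, and that the largest packing size $\alpha$ satisfies $p\alpha\le C\lambda/(d+1)$. For a suitable constant $C$, this event holds w.h.p. The last condition follows from Proposition 4 if $d\to\infty$, and from $\alpha\le n$ if $d$ is bounded.

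Call an $m$-set $T$ **bad** if its vertices are non-special and have colors above $K'+2m$. If they are all near one vertex, then $T$ lies in a tree with at most $2m+1$ vertices. By (4), the expected number of such trees with a distinguished $m$-set is at most $e^{O(mb)}$. So it suffices to fix a tree with vertex set $V_0\supseteq T$, condition on its presence, and prove that
$$\Pr(\mathcal E\text{ holds and }T\text{ is bad})\le3e^{-mb^2}.\tag{10}$$
Reveal all edges except those between $T$ and $V\setminus V_0$.

*Step 1: a modified run.* Run D2SA on $V\setminus T$, measuring distances in $G$ and allowing only the colors $1,\dots,K'$. Label each vertex with its color, or with $\infty$ if no color is available. If $T$ is bad, these labels agree with the true run, with $\infty$ standing for every color above $K'$.

The **proposal** of $w$ is the label it would receive, given the actual earlier labels, if distances were measured in $G-T$. Call $w$ **displaced** if its label differs from its proposal. The **record** of the run is the set of displaced vertices together with their labels. The record and $G-T$ determine every label.

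*Step 2: the record is short.* Let $e_T$ be the number of edges leaving $T$. By (3), at most $m(8d+b^2)$ of them go to $V\setminus V_0$, except with probability $e^{-mb^2}$. On $\mathcal E$, only $O(mb)$ go to $V_0$. We may therefore restrict attention to outcomes with $e_T=O(m(d+b^2))$.

Reveal the edges between $T$ and each $w\notin V_0$ when the turn of $w$ comes. Its proposal is known beforehand. Let $x_w$ count the edges from $T$ to earlier vertices whose label is this proposal, and put $x_w=0$ if the proposal is $\infty$. The conditional probability that $w$ is displaced is at most $px_w$. If $Y$ counts the displaced vertices outside $V_0$, it follows that
$$\mathbb E\exp\Big(Y-2p\sum_wx_w\Big)\le1.\tag{11}$$

A vertex with finite proposal $c$ either receives the label $c$ or is adjacent to $T$. So on $\mathcal E$, for the outcomes under consideration,
$$p\sum_wx_w\le p\,e_T(\alpha+e_T)=O(mb^2).$$
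Put $L=\lfloor mb^{5/2}\rfloor$. By (11), after excluding a further event of probability at most $e^{-mb^2}$, the record has at most $L$ vertices.

*Step 3: a bad set has many edges to a small set.* Let $M$ consist of the vertices labeled $\infty$ and their neighbors in $G-T$. Suppose that $\mathcal E$ holds and $T$ is bad. Then $|M|\le n\ell^{-7}$.

Each vertex of $T$ is near at least $2m$ vertices with colors above $K'$, and at least $m$ of these are outside $T$. This gives $m^2$ paths of length at most two, each containing an edge between $T$ and $M$. Both ends of such an edge have degree at most $h$, so the edge lies in at most $2h+1$ of the paths. By (5), there are at least $m^2/(2h+1)\ge mb^4$ edges between $T$ and $M$.

If the displaced set $D$ has size at most $L$, Proposition 1(a) allows only $O(bL)=o(mb^4)$ edges between $T$ and $D\cup V_0$. Hence
$$e\big(T,\;M\setminus(D\cup V_0)\big)\ge mb^4/2.\tag{12}$$

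*Step 4: summing over records.* Fix a possible record with $|D|\le L$. It determines $M$, and we need only consider records for which $|M|\le n\ell^{-7}$.

For this record to occur, every vertex of $D\setminus V_0$ must be adjacent to $T$. That event is independent of (12), whose left side is binomial with mean at most $m$. Both occur with probability at most $(mp)^{|D\setminus V_0|}e^{-mb^4/2}$. The sum over records is at most
$$2^{2m+1}(K'+1)^L\sum_{j\le L}(md)^j\,e^{-mb^4/2}\le\exp\big(O(mb^{7/2})-mb^4/2\big)\le e^{-mb^2}.$$
This proves (10). $\square$

The next proposition shows that D2SA does not find the large packings of Section 3.

**Proposition 9.** Suppose $d\ge\ell^{0.4}$, and let $a=\lceil(1+\varepsilon)s\rceil$. W.h.p., in the natural order, only $o(n)$ vertices join a class that already has at least $a$ members.

**Proof.** By Markov's inequality, it suffices to show that a given vertex $v$ does so with probability $o(1)$, uniformly in $v$.

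Reveal $G-v$. By Proposition 4, applied on $n-1$ vertices, we may assume that its packings have at most $3s$ members. By Chernoff's bound and a union bound, we may also assume that at least $(1+\varepsilon/2)ds$ of its edges leave each $a$-set.

The random set $S=N(v)$ now determines the coloring $\sigma$ of the vertices before $v$. Call a color **free** for $w<v$ if no earlier vertex near $w$ in $G-v$ has that color. The proposal of $w$ is its least free color. We say that $w$ **skips** the free colors below $\sigma(w)$, and that it is displaced if it skips any. These notions depend only on $\sigma$ and $G-v$.

By induction along the order, $S$ produces a given attainable coloring $\sigma$ if and only if

(i) $S$ meets each class of $\sigma$ at most once;

(ii) $S$ contains every displaced vertex;

(iii) whenever $w$ skips $c$, the set $S$ contains a vertex of color $c$ that precedes $w$.

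Each individual requirement concerns the intersection of $S$ with a single class. Call a class **tied** if it is the subject of a requirement in (ii) or (iii).

We first show that w.h.p. at most $\lambda^3$ classes are tied. Reveal membership in $S$ in order. Call $w$ **at risk** if its proposal is the color of an earlier member of $S$. The displaced vertices are exactly the vertices at risk that belong to $S$.

A vertex at risk lies either in $S$ or in a class that meets $S$. Since w.h.p. $|S|\le2d$, w.h.p. at most $2d(3s+1)$ vertices are at risk. Among the first $2d(3s+1)$ vertices at risk, the expected number in $S$ is $O(\lambda)$. So w.h.p. at most $\lambda^2$ vertices are displaced, and each skips at most $2d$ colors.

The displaced vertices and the numbers of colors they skip determine $\sigma$. A coloring with $j$ displaced vertices and $r$ tied classes occurs with probability at most $p^j(3ps)^{r-j}$. The probability of more than $\lambda^3$ tied classes is therefore at most
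$$o(1)+\sum_{j\le\lambda^2}(2dnp)^j(6\lambda/d)^{\lambda^3-\lambda^2}=o(1).$$

Now condition on a coloring $\sigma$ with at most $\lambda^3$ tied classes. By (i)–(iii), the intersections of $S$ with the classes, and with the individual vertices after $v$, remain independent. An untied class $A$ is conditioned only on $|S\cap A|\le1$. With $p'=p/(1-p)$, any set $R$ then satisfies
$$\Pr(S\cap A\cap R\ne\emptyset\mid\sigma)=\frac{p'|A\cap R|}{1+p'|A|}=(1+o(1))\,p|A\cap R|.$$
It follows that
$$\Pr(S\cap R=\emptyset\mid\sigma)\le\exp\big(-(1-o(1))\,p\,(|R|-3s\lambda^3)\big).$$

Let $R$ be the neighborhood in $G-v$ of a class with at least $a$ members. The class is a packing, so $|R|\ge(1+\varepsilon/2)ds$. The vertex $v$ can join the class only if $S$ misses $R$, and this has probability at most $d^{-2-\varepsilon+o(1)}$. There are at most $K\le d^2$ such classes. $\square$

**Theorem 2.** Under (1), w.h.p. $c^S(G)=(1+o(1))(\Delta+K)$. If also $d\ge(\ln n)^2$, then w.h.p. the upper bound holds for all vertex orders simultaneously.

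**Proof.** For $d\ge\ell^2$, the upper bound is Proposition 7. For $d<\ell^2$, a vertex of color $c$ is near vertices of all colors strictly between $K'+2m$ and $c$. By Propositions 2 and 8,
$$c\le K'+3m+(1+2\varepsilon)\Delta_0+1\le(1+8\varepsilon)\Lambda.$$

We turn to the lower bound. If $d<\ell^{0.4}$, then $K=o(\Delta)$, and $c^S\ge\Delta$ suffices. If $d>\ell^{0.6}$, then $\Delta=o(K)$, and Proposition 9 gives $c^S\ge(1-o(1))K$. So suppose that $\ell^{0.4}\le d\le\ell^{0.6}$.

Let $Q_2$ be the last $\lceil\varepsilon n\rceil$ vertices, and let $Q_1$ be the preceding $\lceil\varepsilon n\rceil$. Put $K_0=\lfloor(1-4\varepsilon)K\rfloor$. We claim that w.h.p.
$$\text{only }o(n)\text{ vertices of }Q_1\text{ have colors at most }K_0.\tag{13}$$

To see this, fix $0<\eta<\varepsilon$ and use Propositions 6 and 9 with $\eta$ in place of $\varepsilon$. By Proposition 9, the first $K_0$ classes finally contain at most $(1+\eta)K_0s+o(n)\le(1-3\varepsilon)n$ vertices. So at least $\varepsilon n-2$ vertices before $Q_1$ have larger colors, and each is near an earlier member of every one of these classes. By Proposition 6, all but $o(K)$ of the classes have more than $(1-\eta)s$ members before $Q_1$. Together they gain at most $2\eta n+o(n)$ members afterwards. Since $\eta$ is arbitrary, (13) follows.

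Let $r=\lceil(1-\varepsilon)\Delta_0\rceil$. Let $w$ be the first vertex of $Q_2$ with exactly $r$ neighbors in $Q_1$; it exists w.h.p. by Proposition 2(c). Condition on $w$ and on all edges except those between $w$ and $Q_1$. Then $S=N(w)\cap Q_1$ is a uniform $r$-subset of $Q_1$.

Reveal $S$ in order. The proposal of $z\in Q_1$ is now the color it would receive if $z\notin S$. Since $w$ comes after $Q_1$, this proposal is known before we learn whether $z\in S$. The color of $z$ is at least its proposal, with equality if $z\notin S$. By (13), there is a sequence $\eta_n\to0$ such that w.h.p. at most $\eta_nn$ proposals are $K_0$ or less.

While at least $\varepsilon|Q_1|$ vertices remain, the next one belongs to $S$ with conditional probability at most $r/(\varepsilon|Q_1|)$. Consider the first $\eta_nn$ vertices of this period whose proposals are $K_0$ or less. The expected number of them in $S$ is $o(r)$. Also, by Chebyshev's inequality, w.h.p. only $(\varepsilon+o(1))r$ members of $S$ come after this period.

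Hence w.h.p. at least $(1-2\varepsilon)r$ members of $S$ have colors above $K_0$. Their colors are distinct, because they share the neighbor $w$. Therefore
$$c^S\ge K_0+(1-2\varepsilon)r\ge(1-5\varepsilon)\Lambda.$$
Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

**Corollary 1.** For every sequence $p=p(n)$ in $[0,1]$, w.h.p.
$$c^S(G)/\chi_2(G)\le3+o(1).$$
If (1) holds and $d^2/\ln n\to x\in[0,\infty]$, then the ratio converges in probability to
$$\begin{cases}1+x/2,&0\le x\le4,\\2+4/x,&4\le x\le\infty.\end{cases}$$
In particular, the constant 3 cannot be lowered.

**Proof.** Under (1), the first claim follows from Theorems 1 and 2, since $\Delta+K\le3\max\{\Delta,K/2\}$. Appendix 1 covers the other densities.

If $0<x<\infty$, then w.h.p. $\Delta\sim2\ell/b$, and $K\sim x\ell/b$. If $x=0$ then $K=o(\Delta)$, and if $x=\infty$ then $\Delta=o(K)$. Substituting in (2) gives the limits. $\square$

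## 5. Conclusions and Further Questions

On random patterns of constant average degree, the simplest heuristic produces an asymptotically optimal non-overlapping cover. At every density it is within a factor $3+o(1)$ of the optimal such cover. Our error terms decay very slowly, so these constants are not predictions for matrices of moderate size.

Several questions remain.

1. The proof of Theorem 1 colors the neighborhoods of large-degree vertices first. Does D2SA use only $(1+o(1))\max\{\Delta,K\}$ colors if it does the same? This would restore the factor 2.
2. When $K$ dominates $\Delta$, can a polynomial-time algorithm use $(1-\varepsilon)K$ colors?
3. Does the method of Section 3 extend to distance-$k$ coloring for $k\ge3$, or to the direct covers in which overlap is allowed?

## Appendix 1. The Extreme Densities

We complete the proof of the first claim of Corollary 1. After passing to a subsequence, either (1) holds for some $\delta>0$ or one of three cases applies.

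*Case 1: $d<1/\ell$.* We may assume $d>0$. Put $y=\ell/\ln(1/d)$, so that $y=o(\ell)$. By (4), the expected number of trees on $\lfloor1.1y\rfloor+2$ vertices is at most $n(e^2d)^{1.1y}=o(1)$. So w.h.p. every component has at most $1+1.1y$ vertices, and $c^S\le1+1.1y$.

Let $j=\lfloor0.45y\rfloor$. If $j\ge1$, each vertex in the first half of $V$ has exactly $j$ neighbors in the second half with probability at least
$$(1-o(1))(d/3j)^j\ge(1-o(1))d^{2j}\ge(1-o(1))n^{-0.9}.$$
These events are independent. So w.h.p. $\chi_2\ge j+1>0.45y$, and this is trivial if $j=0$. Thus $c^S\le1+2.45\chi_2$, which is at most $3\chi_2$ when $\chi_2\ge2$. If $\chi_2=1$, then $c^S=1$.

*Case 2: $n^{1/2-o(1)}\le d\le\sqrt{n\ell}$.* Here $s=n^{o(1)}$. Let $a=\lfloor(1-\varepsilon)s\rfloor+1$. At most $n/a$ classes have $a$ or more members, so Proposition 6 gives
$$c^S\le n/a+\lceil d^{2-\varepsilon}\rceil+nd^{-\varepsilon/2}=(1+o(1))\,n/a.$$
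By Proposition 4, every packing has at most $(2+\varepsilon)s+1\le(3+4\varepsilon)a$ vertices. The ratio is therefore at most $3+4\varepsilon+o(1)$, and $\varepsilon$ is arbitrary.

*Case 3: $d>\sqrt{n\ell}$.* At $d=\sqrt{n\ell}$ we have $s\to1$, so by Proposition 4 w.h.p. no packing has four vertices. Adding edges preserves this property. Hence w.h.p. $\chi_2\ge n/3\ge c^S/3$. $\square$
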